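\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\En}{\mathbb{E}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Recovery Bounds for L0-L2 Constrained\\
Learning of Sparse Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the entrywise error bounds of Dedieu, L\'azaro-Gredilla and George
for learning a sparse Ising model by L0-L2 constrained logistic regression or
interaction screening. The known proofs of bounds of this strength control three
objects: the gradient of the loss, the fluctuations of the sample covariance
matrix, and the population covariance matrix. We show that the first is enough,
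because a small gradient at the other nodes forces the loss at a given node to
be curved. The resulting proof (a) consists of one application of Hoeffding's
inequality, one Taylor expansion and the expansion of a square, and (b) gives the
bounds for both losses at once, with smaller constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Ising model is the basic model of pairwise interactions between binary
variables. For $p\ge2$ and a symmetric matrix $\bm W^*\in\mathbb R^{p\times p}$
whose diagonal vanishes, it is the distribution
\begin{equation}\label{ising}
P(\bm z)\propto\exp\left(\tfrac12\bm z^T\bm W^*\bm z\right),
\qquad \bm z\in\{-1,1\}^p .
\end{equation}
Its graph has an edge for each non-zero entry of $\bm W^*$, and we call $\eta$
the smallest magnitude of such an entry. We observe independent draws
$\bm z^{(1)},\dots,\bm z^{(n)}$ from $P$. An estimate of $\bm W^*$ with entrywise
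error below $\eta/2$ reveals the graph. The main result of \citet{dedieu} bounds
this error for two cardinality constrained estimators, one based on logistic
regression (LR) \citep{besag} and one on the interaction screening estimator
(ISE) \citep{vuffray16}. Such bounds have been proved in two ways, which we
recall first.

\medskip\noindent
\textbf{Notation:} We write $\En[f]=\frac1n\sum_{i=1}^n f(\bm z^{(i)})$. The
vector $\bm w_j^*\in\mathbb R^p$ is the $j$th row of $\bm W^*$, including its zero
diagonal entry. For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest
absolute entry.

\medskip\noindent
\textbf{Approach 1: Gradient and sample covariance.}
Let $\bm h$ be the error made on one row. Concentration of the gradient of the
loss shows that $\En[(\bm h^T\bm z)^2]$ is small. A second concentration bound,
for the sample covariance matrix, replaces $\En$ by the expectation under $P$. A
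third argument, based on the conditional variance of one spin given the others,
bounds this expectation below by a multiple of $\|\bm h\|_\infty^2$. The scheme
goes back to \citet{vuffray16}. It is followed by \citet{rigollet} for LR, by
\citet{vuffray20} for ISE, and by \citet{dedieu} for both.

\medskip\noindent
\textbf{Approach 2: Uniform convergence.}
\citet{wu} bound the population excess risk of LR through Rademacher complexity.
They pass to the entrywise error with Pinsker's inequality and a population lower
bound in the manner of \citet{klivans}, and obtain a worse exponential dependence
on the size of the couplings. \citet{gaitonde} extend this approach to dependent
data.

\medskip\noindent
\textbf{What this paper adds:}
We remove the second and third steps of Approach~1. The gradient at node $\ell$,
evaluated at the true row, has coordinates $-\En[a_\ell z_\ell z_m]$,
$m\ne\ell$. Once the loss is rescaled, the weight $a_\ell=a_\ell(\bm z)$ lies in
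an interval $[\rho,1]$ with $\rho>0$. Every configuration $\bm z$ then satisfies
\[
(\bm h^T\bm z)^2\;\ge\;a_\ell\,(\bm h^T\bm z)^2\;\ge\;
\rho h_\ell^2+2h_\ell\sum_{m\ne\ell}h_m\,a_\ell z_\ell z_m .
\]
Averaged over the sample, the cross terms become the gradient at node $\ell$,
which the first step has already shown to be small.
Section~\ref{sec:estimators} defines the estimators, and
Section~\ref{sec:theory} compares the proofs and states the bound. The complete
proof is in Appendix~\ref{sec:analysis}.

\section{L0-L2 Constrained Estimators}\label{sec:estimators}

Fix $k\in\{1,\dots,p\}$ and $\lambda>0$. At node $j$, the feasible set of
\citet{dedieu} is
\[
\mathcal B_j=\left\{\bm w\in\mathbb R^p:\ w_j=0,\ \|\bm w\|_0\le k,\
\|\bm w\|_2\le\lambda/\sqrt k\right\}.
\]
By the Cauchy--Schwarz inequality, its elements satisfy $\|\bm w\|_1\le\lambda$.
The $j$th row is estimated by any
\begin{equation}\label{problem}
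\hat{\bm w}_j\in\argmin_{\bm w\in\mathcal B_j}\mathcal L_j(\bm w),
\qquad \mathcal L_j(\bm w)=\En\left[\phi(z_j\,\bm w^T\bm z)\right],
\end{equation}
where $\phi(t)$ is $\log(1+e^{-2t})$ for LR and $e^{-t}$ for ISE. The estimator
$\hat{\bm W}$ is the average of the matrix with rows $\hat{\bm w}_j$ and its
transpose.

Multiplying $\phi$ by a positive constant does not change the minimizers, so from
now on we take
\[
\phi(t)=e^{-\lambda}\cosh(\lambda)\log(1+e^{-2t})\ \text{ for LR},
\qquad \phi(t)=e^{-\lambda-t}\ \text{ for ISE}.
\]
The proof uses only the following properties of the loss.

\begin{prop}\label{prop:loss}
Let $\rho=e^{-2\lambda}$. For both losses, the function $e^t\phi'(t)$ is even, and
\[
\rho\le-\phi'(t)\le1,\qquad \phi''(t)\ge\rho\qquad\text{for all }|t|\le\lambda .
\]
\end{prop}

\section{Statistical Guarantees}\label{sec:theory}

\noindent
\textbf{Assumption:} Throughout, the true rows are feasible:
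\begin{equation}\label{feasible}
\bm w_j^*\in\mathcal B_j\quad\text{for all }j .
\end{equation}
\citet{dedieu} write their hypothesis as $k\ge k^*$ and $\lambda\ge\lambda^*$,
where $k^*$ is the maximum degree and
$\lambda^*=\sqrt{k^*}\max_j\|\bm w_j^*\|_2$, and their proofs use it in the
form~\eqref{feasible}. The two forms agree when $k=k^*$. For $k>k^*$ the
hypothesis has to be read as~\eqref{feasible}, since the bound is otherwise
false. For example, a single edge of weight $1$ among five nodes has
$(k^*,\lambda^*)=(1,1)$, and the choice $(k,\lambda)=(4,1)$ forces an error of at
least $1/2$ for every $n$.

\subsection{Comparison with Existing Proofs}

The bounds of \citet{dedieu} involve $\log(p/\sqrt k)$, which they reach through
order statistics of sub-Gaussian variables. This quantity lies between
$\frac12\log p$ and $\log p$, so a union bound is enough. For the same reason,
bounds of the same order already follow from the shorter L1 analysis of
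\citet[Section~5.5]{rigollet} for LR and from \citet{vuffray20} for ISE. These are
the simplest earlier proofs of this strength that we know, and the closest to
ours. Table~\ref{table} lists what each proof needs.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.23\textwidth}p{0.27\textwidth}p{0.13\textwidth}p{0.24\textwidth}}
\toprule
Proof & Deviation bounds & Population lower bound & Sample complexity\\
\midrule
\citet{rigollet}, LR & Gradient and sample covariance & Yes &
$\lambda^2e^{8\lambda}/\eta^4$\\
\midrule
\citet{wu}, LR & Uniform convergence of the loss & Yes &
$\lambda^2e^{12\lambda}/\eta^4$\\
\midrule
\citet{vuffray20}, ISE & Gradient and sample covariance & Yes &
$(\lambda^2\vee\lambda^4)e^{8\lambda}/\eta^4$\\
\midrule
\citet{dedieu}, LR and ISE & Order statistics of gradient and sample covariance &
Yes & LR: $\lambda^2e^{8\lambda}/\eta^4$\newline
ISE: $(\lambda^2\vee\lambda^4)e^{8\lambda}/\eta^4$\\
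\midrule
This paper, LR and ISE & Gradient & No & $\lambda^2e^{8\lambda}/\eta^4$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs, and the number of samples they require for
graph recovery. Constants and logarithmic factors are omitted.}
\label{table}
\end{table}

Several parts of our argument are standard. The concentration of the gradient and
the Taylor step make up the first step of Approach~1, and singling out the largest
coordinate of $\bm h$ comes from its third step. The step that we have not seen
elsewhere is to weight the square by $a_\ell$, so that the gradient bound itself
gives the curvature on the sample. It resembles the use of node-wise residuals to
isolate one coefficient in the debiased Lasso \citep{zhang,vandegeer}. In a related
spirit, \citet{jayakumar} show that Ising models can be learned from distributions
that satisfy detailed balance only approximately.

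\subsection{Upper Bound for L0-L2 Constrained LR and ISE}

\begin{theorem}\label{thm:main}
Assume~\eqref{feasible}. Let $\delta\in(0,1)$ and
$\varepsilon=\sqrt{\frac2n\log\frac{2p(p-1)}{\delta}}$. For either loss, with
probability at least $1-\delta$, every choice of minimizers in
Problem~\eqref{problem} satisfies
\begin{equation}\label{main}
\|\hat{\bm W}-\bm W^*\|_\infty^2\;\le\;6\lambda e^{4\lambda}\varepsilon
\;\le\;15\lambda e^{4\lambda}
\sqrt{\frac{\log(ep(p-1)/k)}{n}\log(2/\delta)}\,,
\end{equation}
and also
\begin{equation}\label{fast}
\|\hat{\bm W}-\bm W^*\|_\infty\;\le\;6k\,e^{4\lambda}\varepsilon .
\end{equation}
\end{theorem}

Equation~\eqref{main} contains Theorems~1 and~2 of \citet{dedieu}. The explicit
versions in their supplement have $51\lambda$ for LR and
$153(\lambda\vee\lambda^2)$ for ISE in place of $15\lambda$. The versions in their
main text follow from
$\log(ep(p-1)/k)\le1+2\log(p/\sqrt k)\le5\log(p/\sqrt k)$. Requiring that one of the
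two bounds give an error below $\eta/2$ yields the sample complexity.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that
\[
n>288\,\min\left(\frac{4\lambda^2}{\eta^4},\frac{k^2}{\eta^2}\right)
e^{8\lambda}\log\frac{2p(p-1)}{\delta}.
\]
Then, with probability at least $1-\delta$, the pairs with
$|\hat W_{j\ell}|>\eta/2$ are exactly the edges of the graph.
\end{cor}

\noindent
\textbf{Remark:} The bound $6\lambda e^{4\lambda}\varepsilon$ uses only that the
feasible set contains the true row and lies in the L1 ball of radius $\lambda$. The
proof therefore covers L1-constrained LR and ISE as well. Sparsity enters only in
the by-product~\eqref{fast}, which we do not claim to be sharp. Sample complexities
proportional to $\eta^{-2}$ are already known for the L1-regularized estimators
\citep{vuffray16,lokhov}.

\section{Further Work}

We bound the weights $a_\ell$ by their extreme values. It would be interesting to
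see whether using their distribution lowers the factor $e^{4\lambda}$ while keeping
the proof as short.

\appendix
\section{Statistical analysis}\label{sec:analysis}

Fix one of the two losses. For nodes $j\ne\ell$, define
\[
t_j(\bm z)=z_j\,(\bm w_j^*)^T\bm z,\qquad
a_j(\bm z)=-\phi'(t_j(\bm z)),\qquad
G_{j\ell}=\En[a_jz_jz_\ell].
\]
Thus $-G_{j\ell}$ is the $\ell$th coordinate of $\nabla\mathcal L_j(\bm w_j^*)$.
Since $|t_j|\le\|\bm w_j^*\|_1\le\lambda$, Proposition~\ref{prop:loss} gives
$\rho\le a_j\le1$. Theorem~\ref{thm:main} follows from two lemmas. The first is the
only probabilistic step.

\begin{lemma}\label{lem:event}
The event $\mathcal A=\{|G_{j\ell}|\le\varepsilon\text{ for all }j\ne\ell\}$ has
probability at least $1-\delta$.
\end{lemma}

The second is deterministic.

\begin{lemma}\label{lem:det}
On $\mathcal A$, for every node $j$, the error $\bm h=\hat{\bm w}_j-\bm w_j^*$
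satisfies $\|\bm h\|_\infty^2\le3e^{4\lambda}\varepsilon\|\bm h\|_1$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:loss}}

For ISE, $-\phi'(t)=\phi''(t)=e^{-\lambda-t}$ and all the claims are immediate. For
LR,
\[
-\phi'(t)=e^{-\lambda-t}\,\frac{\cosh\lambda}{\cosh t},\qquad
\phi''(t)=\frac{e^{-\lambda}\cosh\lambda}{\cosh^2t}.
\]
So $e^t\phi'(t)$ is even. On $[-\lambda,\lambda]$ we have
$\phi''\ge e^{-\lambda}/\cosh\lambda\ge\rho$, and $-\phi'$ decreases from $1$ to
$\rho$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:event}}

By Equation~\eqref{ising}, $P(\bm z)$ equals $e^{t_j(\bm z)}$ times a factor that
does not involve $z_j$. Flipping $z_j$ changes the sign of $t_j$, so it leaves
$P(\bm z)a_j(\bm z)$ unchanged, because $e^t\phi'(t)$ is even. It also changes the
sign of $z_jz_\ell$. Hence $a_jz_jz_\ell$ has mean zero under $P$.

By the inequality of \citet{hoeffding}, an average of $n$ independent centered
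variables with values in $[-1,1]$ exceeds $\varepsilon$ in absolute value with
probability at most $2e^{-n\varepsilon^2/2}$. Here this equals $\delta/(p(p-1))$,
and we take a union bound over the $p(p-1)$ pairs $(j,\ell)$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:det}}

We bound $Q=\En[(\bm h^T\bm z)^2]$ from above and from below.

\medskip\noindent
\textbf{Upper bound, from the gradient at node $j$:}
Both $t_j$ and $t_j+z_j\bm h^T\bm z=z_j\hat{\bm w}_j^T\bm z$ lie in
$[-\lambda,\lambda]$, where $\phi''\ge\rho$. Since $\bm w_j^*$ is feasible and
$h_j=0$, Taylor's formula gives
\begin{equation}\label{upper}
0\;\ge\;\mathcal L_j(\hat{\bm w}_j)-\mathcal L_j(\bm w_j^*)
\;\ge\;-\sum_{m\ne j}h_mG_{jm}+\frac\rho2Q
\;\ge\;-\varepsilon\|\bm h\|_1+\frac\rho2Q .
\end{equation}

\noindent
\textbf{Lower bound, from the gradient at node $\ell$:}
Let $\ell$ be any node. We use $\rho\le a_\ell\le1$, together with
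$(u+v)^2\ge u^2+2uv$ for $u=h_\ell z_\ell$ and $v=\sum_{m\ne\ell}h_mz_m$:
\begin{equation}\label{lower}
Q\;\ge\;\En\left[a_\ell\,(\bm h^T\bm z)^2\right]
\;\ge\;\rho h_\ell^2+2h_\ell\sum_{m\ne\ell}h_mG_{\ell m}
\;\ge\;\rho h_\ell^2-2|h_\ell|\,\varepsilon\|\bm h\|_1 .
\end{equation}

\noindent
Equations~\eqref{upper} and~\eqref{lower} give
\[
\rho^2h_\ell^2\;\le\;2(1+\rho|h_\ell|)\,\varepsilon\|\bm h\|_1
\;\le\;3\varepsilon\|\bm h\|_1,
\]
because $\rho|h_\ell|\le2\lambda e^{-2\lambda}\le1/e$. We conclude by maximizing
over $\ell$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Work on $\mathcal A$. The error $\bm h$ on any row is a difference of two elements of
$\mathcal B_j$, so $\|\bm h\|_1\le2\lambda$ and
$\|\bm h\|_1\le2k\|\bm h\|_\infty$. Lemma~\ref{lem:det} then gives
$\|\bm h\|_\infty^2\le6\lambda e^{4\lambda}\varepsilon$ and
$\|\bm h\|_\infty\le6ke^{4\lambda}\varepsilon$. As $\bm W^*$ is symmetric, averaging
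with the transpose preserves both bounds.

It remains to check the second inequality in~\eqref{main}. Since $p\ge2$ and
$k\le p$, we have $2p(p-1)\le e^2(p-1)^2\le(ep(p-1)/k)^2$. Since also
$\log(2/\delta)\ge\log2>2/3$,
\[
\log\frac{2p(p-1)}{\delta}
\;\le\;\frac{\log(2/\delta)}{\log2}\,\log\big(2p(p-1)\big)
\;\le\;3\log(2/\delta)\,\log\frac{ep(p-1)}{k}.
\]
The resulting constant is $6\sqrt6<15$.\hfill$\square$

\end{document}
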